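\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\aaa}{\mathcal{A}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Price of Anarchy is Barely Fragile\\ in Large Single-Selection Coverage Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seaton and Brown showed that a single-selection coverage game whose price of anarchy is near the worst case acquires an optimal Nash equilibrium after a small increase in its resource values.
This improves the best equilibrium, but it may leave the worst one in place.
We determine how much the same perturbations can improve the price of anarchy itself.
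Suppose that resource values are at most $1$, the optimal objective value is $V$, and $k\le V/2$ agents cannot observe the others.
An operator who knows the game may add a total of $\beta V\ge1$ to the values, where $\beta$ is below an absolute constant.
We show that the best price of anarchy that can be guaranteed over all such games is
$\frac{V-k}{2V}+\Theta\big(\beta\log(1/\beta)/\log\log(1/\beta)\big)$.
The first term is guaranteed with no perturbation.
Thus the guarantee grows faster than linearly in the budget, but only by a sublogarithmic factor.
\end{abstract}

\section{Introduction}

A standard way to distribute an optimization problem is to give each agent a utility function and let the agents settle at a Nash equilibrium~\cite{Marden2013}.
For coverage objectives and marginal-contribution utilities, every equilibrium attains half of the optimal value~\cite{Vetta2002}.
If $k\ge1$ agents are compromised and cannot observe the others, this price of anarchy can fall to $1/(k+1)$~\cite{Grimsman2020}.

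The examples that attain these bounds rely on ties between resource values.
Seaton and Brown~\cite{Seaton2021} showed that this is unavoidable in single-selection games.
They let $D(G)$ be the least total value that must be added to the resources of a game $G$ to make some equilibrium optimal, and proved that $\poa(G)\ge\min\{1/2,1/(k+1-D(G))\}$.
Later work relates the quality of an equilibrium to its stability~\cite{Seaton2022,Seaton2023} and studies how much noise agents should use to escape poor equilibria~\cite{Hill2026}.

The distance $D(G)$ concerns the \emph{best} equilibrium of the perturbed game.
It is zero for every game without compromised agents, including those whose price of anarchy is $1/2$.
It therefore leaves open whether a small perturbation can remove all of the poor equilibria.
The closest result we know is due to Eden, Feige, and Feldman~\cite{Eden2022}, who answered a question about market pricing~\cite{CohenAddad2016}.
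In any bipartite graph with a perfect matching, they rank one side so that greedy matching covers a fraction $1/2+1/86$ of it, whatever the arrival order of the other side.
This corresponds to resources of equal value, on which an arbitrarily small perturbation can impose any ranking.
When values differ, every change to the ranking must be paid for.

In this paper, we find the worst-case return on that payment up to a constant factor.
Consider games with resource values at most $1$, optimal value $V$, and $k\le V/2$ compromised agents.
Let the perturbation budget $B$ be at least $1$ and at most a small constant times $V$.
Then the best price of anarchy that can be secured in every such game is
$$
\frac{V-k}{2V}+\Theta\left(\frac BV\cdot\frac{\ln(V/B)}{\ln\ln(V/B)}\right).
$$
For one direction, we show how to perturb an arbitrary game so that \emph{every} equilibrium meets this bound.
For the other, we construct games with $D(G)=0$ in which a poor equilibrium can be rebuilt after any perturbation within the budget.
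Hence the fragility result of~\cite{Seaton2021} extends to worst equilibria only in a weak form, and the constant gain of~\cite{Eden2022} is not available at small cost when values differ.

\section{Model}\label{sec:model}

\subsection{Coverage Game}
We use the model of~\cite{Seaton2021}.
There is a finite set $N$ of agents and a finite set $\mathcal R$ of resources with values $v_r\in[0,1]$.
Agent $i$ selects one resource $a_i$ from its admissible set $\aaa_i\subseteq\mathcal R$.
An action profile $a$ covers the set $R(a)=\{a_i:i\in N\}$, and its objective value is $W(a)=\sum_{r\in R(a)}v_r$.
The \emph{optimal value} of the game is $V=\max_aW(a)$.
In~\cite{Seaton2021} some admissible resource must have value $1$.
Our examples meet this condition, and our guarantees do not need it.

\subsection{Compromised Agents}
A set $K\subseteq N$ of $k$ agents is \emph{compromised}, and the other agents are \emph{normal}.
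The utility of a compromised agent $i$ is $v_{a_i}$.
A normal agent receives its marginal contribution, which is $v_{a_i}$ if it is the sole occupant of $a_i$ and $0$ otherwise.
Thus $a$ is a (pure Nash) \emph{equilibrium} when each compromised agent selects one of its most valuable admissible resources, and the utility of each normal agent is at least the value of each of its uncovered admissible resources.

\subsection{Quality of Equilibria}
The \emph{price of anarchy} $\poa(G)$ is the minimum of $W(a)/V$ over the equilibria $a$ of $G$.

\subsection{A Notion of Repair}
A \emph{perturbation} is a vector $p\in\mathbb R_{\ge0}^{\mathcal R}$.
The game $G_p$ has values $w=v+p$, which may exceed $1$, and objective function $W_p$.
The best price of anarchy available within a budget $B$ is
\begin{equation}
\poa_B(G):=\sup\{\poa(G_p):|p|_1\le B\}.
\end{equation}

When compromised agents dominate the game, a perturbation may contribute nothing beyond its own value.
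If $k$ compromised agents share $k$ resources of value $1$, then they can all select the same resource after any perturbation, so $\poa_B(G)=(1+B)/(k+B)$.
We therefore study games that are large relative to $k$.

\section{Our Contributions}

Write $\ell(x)=\ln x/\ln\ln x$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\rho_0>0$ with the following property.
Let $B\ge1$ and $V\ge\rho_0B$, and let $0\le k\le V/2$ be an integer.
Every game $G$ with optimal value $V$ and $k$ compromised agents satisfies
\begin{equation}\label{eq:lower}
\poa_B(G)\ge\frac{V-k}{2V}+c\,\frac BV\,\ell(V/B).
\end{equation}
Some such game has an optimal equilibrium and satisfies
\begin{equation}\label{eq:upper}
\poa_B(G)\le\frac{V-k}{2V}+C\,\frac BV\,\ell(V/B).
\end{equation}
\end{theorem}
\vspace{2mm}

Since $0\le W_p-W\le B$, the theorem also holds, with other constants, if the equilibria of $G_p$ are scored with the original values.
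The factor $\ell$ comes from the freedom to concentrate the budget.
It disappears if each value may change only by a small proportion.

\begin{proposition}\label{prop:mult}
Let $K=\emptyset$ and $0<\theta\le1$.
Every game has a perturbation $p\le\theta v$ with $\poa(G_p)\ge\frac12+\frac{\theta}{384}$.
Some game has $\poa(G_p)\le\frac12+\frac\theta2$ for every perturbation $p\le\theta v$.
\end{proposition}

Both results rest on an account of how far an equilibrium lies above half of the optimum.
Suppose that $K=\emptyset$, and fix an optimal profile.
Let $R^*$ be the set of positive-value resources that it covers.
For each $r\in R^*$, choose an agent that selects $r$ in this profile and call it the \emph{owner} of $r$.
Let $p$ be supported on $R^*$, so that $G_p$ has optimal value $V+|p|_1$.

For an equilibrium $a$ of $G_p$, put $X(a)=R^*\setminus R(a)$.
The owner of $x\in X(a)$ is the sole occupant of a resource $f_a(x)$ with $w_{f_a(x)}\ge w_x$, and the map $f_a$ is injective.
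Call a covered resource \emph{surplus} unless it belongs to both $R^*$ and the image of $f_a$.
For $t\ge0$, define the \emph{slack}
$$
\sigma_a(t):=2\,|\{r\in R(a):w_r>t\}|-|\{r\in R^*:w_r>t\}|.
$$
Among resources of value above $t$, this is the number in $R(a)$, minus the number in $X(a)$, plus the number in $R(a)\setminus R^*$.
Therefore
\begin{align}
\sigma_a(t)\ge{}&|\{x\in X(a):w_x\le t<w_{f_a(x)}\}|\nonumber\\
&+|\{r\text{ surplus}:w_r>t\}|.\label{eq:slack}
\end{align}
In particular $\sigma_a\ge0$.
Integrating the definition gives
\begin{equation}\label{eq:excess}
2W_p(a)=V+|p|_1+\int_0^\infty\sigma_a(t)\,dt.
\end{equation}

We need three lemmas.
Their proofs, and the proof of Proposition~\ref{prop:mult}, are in the appendix.

\begin{lemma}\label{lem:delete}
Let $G'$ be obtained from $G$ by deleting the compromised agents.
For every perturbation $p$ and equilibrium $a$ of $G_p$, some equilibrium $a'$ of $G'_p$ has $R(a')\subseteq R(a)$.
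\end{lemma}

The next lemma concerns a loopless digraph on a finite set $F$, a strict ranking of $F$, and a subset $Z\subseteq F$.
Say that $x\in F\setminus Z$ can \emph{feed} $z\in Z$ if $x\to z$ is an arc and $z$ outranks both $x$ and every out-neighbor of $x$ in $F\setminus Z$.
Let $\ex(Z)$ be the number of vertices of $Z$ with an arc into $F\setminus Z$.

\begin{lemma}\label{lem:rank}
Every such digraph has a ranking with the following property.
For every $Z\subseteq F$, if all but $\nu$ vertices of $Z$ can be fed by distinct vertices, then $|Z|\le3\nu+5\,\ex(Z)$.
\end{lemma}

We apply this to subsets of $R^*$, with an arc $x\to y$ whenever $y\ne x$ is admissible for the owner of $x$.
This is the spoiling graph of~\cite{Eden2022}.
The two ingredients of the ranking, topological order and alternation, are also taken from~\cite{Eden2022}.

\begin{lemma}\label{lem:window}
Let $\eps=10^{-3}$, let $\gamma>0$ be below a suitable absolute constant, and let $L$ be the largest integer with $L^{50L}\le1/\gamma$.
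Let $a^0$ be an equilibrium of a game $G$ with $K=\emptyset$, and let $u>0$.
Suppose that exactly $m\ge1/(300\gamma)$ members of $X(a^0)$ have values in $(u,2u]$, and that the \emph{window} $J=(u/2,4u)$ satisfies $\int_J\sigma_{a^0}\le\eps L\gamma mu$.
Then there is a perturbation $p^u$ supported on $X(a^0)$ such that:
\begin{enumerate}
\item $|p^u|_1\le15\gamma mu$, and each value that $p^u$ changes lies in $J$ before and after the change.
\item Let $p=p^u+p'$, where $p'$ is a perturbation supported on $X(a^0)$ and each value that $p'$ changes lies outside $J$ before and after the change. Then every equilibrium $a$ of $G_p$ has $\int_J\sigma_a\ge\eps L\gamma mu$.
\end{enumerate}
\end{lemma}

The idea is to move a group of uncovered resources into a range of values where $a^0$ has little slack.
If they are to remain uncovered, their owners must find better resources.
We rearrange the range so that room cannot be made for these owners nearby.
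They must then move about $L$ times as far as the group did.

\subsubsection*{Proof of Theorem~\ref{thm:main}, inequality~\eqref{eq:lower}}
Let $G'$ be as in Lemma~\ref{lem:delete}.
Its optimal value $V'$ satisfies $V/2\le V-k\le V'\le V$.
Set $\gamma=B/(15V')$, so that $L=\Theta(\ell(V/B))$ in Lemma~\ref{lem:window}.
We claim that for some $p$ with $|p|_1\le B$, every equilibrium $a$ of $G'_p$ has
\begin{equation}\label{eq:goal}
\int_0^\infty\sigma_a\ge\eps L\gamma V'/60.
\end{equation}

Let $a^0$ be a worst equilibrium of $G'$.
If $a^0$ satisfies~\eqref{eq:goal}, take $p=0$.
Otherwise, by~\eqref{eq:excess}, the set $X(a^0)$ has total value at least $V'-W(a^0)\ge2V'/5$.
For $u\in\{\frac12,\frac14,\dots\}$, let $m_u$ count its members with values in $(u,2u]$, and call $um_u$ the weight of class $u$.
The weights sum to between $V'/5$ and $V'$.

The classes with $m_u<V'/20$ have total weight at most $V'/20$.
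Each $t$ lies in at most three windows, so the classes with $\int_{u/2}^{4u}\sigma_{a^0}>\eps L\gamma m_uu$ also have total weight at most $V'/20$.
Discard both kinds, and split the remaining classes according to $\log_2u$ modulo $3$.
One part has weight at least $V'/30$, and its windows are disjoint.
Since $B\ge1$, each of its classes has $m_u\ge V'/20\ge1/(300\gamma)$.

Let $p$ be the sum of the perturbations $p^u$ over this part.
By Lemma~\ref{lem:window}, $|p|_1\le15\gamma V'=B$, and every equilibrium has total slack at least $\eps L\gamma V'/30$.
This proves the claim.

The optimal value of $G_p$ is at most $V+B$.
Combining~\eqref{eq:excess}, \eqref{eq:goal}, and Lemma~\ref{lem:delete}, we obtain
\begin{align*}
\poa(G_p)&\ge\frac{V-k+\eps LB/900}{2(V+B)}\\
&\ge\frac{V-k}{2V}+\frac BV\left(\frac{\eps L}{3600}-\frac12\right).
\end{align*}
This gives~\eqref{eq:lower} when $\rho_0$ is large.
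\hfill\QED

\subsubsection*{Proof of Theorem~\ref{thm:main}, inequality~\eqref{eq:upper}}
We first build a game of normal agents with positive values in $[1,3]$ that withstands the budget $\bar B=60B$, and then rescale it.
Put
$$
n=\lceil V-k-1\rceil,\quad\Lambda=\big(\ln(n/\bar B)\big)^{1/8},\quad t_j=\Lambda^{j+3}\bar B/n.
$$
Let $q$ be the largest index with $t_q\le1$.
When $\rho_0$ is large, $\Lambda$ is large, $q=\Theta(\ell(V/B))$, and $\Lambda^6\le q$.

\emph{The game.}
A \emph{gadget} of height $s$ and gap $\eta$ has two resources $z$ and $x$, of values $s$ and $s-\eta$.
The gadgets form blocks $0,\dots,q$.
\begin{itemize}
\item Block $0$ has $n$ gadgets of height $1+t_0$ and gap $\eta_0=t_0$.
\item Block $j\ge1$ has $n_j=\lceil\Lambda^4\bar B/t_j\rceil$ gadgets of gap $\eta_j=4\bar B/n_j$. The $i$th has height $1+t_j(1+i/n_j)$ and comes with two further resources, called \emph{slots}, whose values equal its height.
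\end{itemize}
There is also one resource $r_0$ of value $0$.
Each gadget has two agents.
The first may select $x$, $z$, or any slot in the game.
The second may select $z$, $r_0$, or any slot in the game.
Each slot has one more agent, which may select that slot or $r_0$.

All positive-value resources can be covered at once.
Since $n_1=n$ and $\sum_{j\ge1}n_j\le2n$, the optimal value $V_0$ lies in $[6n,30n]$.

\emph{A poor equilibrium.}
Fix $p$ with $|p|_1\le\bar B$.
For a gadget $g$, let $s_g$ be its height and let $p_g=p_x+p_z$.
All slot agents select $r_0$.
Each gadget will be in one of three states:
\begin{itemize}
\item \emph{Away}: its agents occupy a pair of slots of original value at least $s_g+p_g$.
\item \emph{Folded}: its first agent selects $z$ and its second selects $r_0$. This is allowed only if $p_g$ is at most its gap.
\item \emph{Home}: its agents cover $x$ and $z$.
\end{itemize}
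If every slot has exactly one occupant, the profile is an equilibrium of the perturbed game.
Indeed, each uncovered resource then belongs to an away or folded gadget, and every agent that can select it is the sole occupant of a resource worth at least as much.

For $j\ge1$, let $b_j$ be the sum of $p_g$ over block $j$, and put $h_j=\lceil\sqrt{b_jn_j/t_j}\,\rceil$.
Then
\begin{equation}\label{eq:h}
h_j\le1+\frac{2\Lambda^2\sqrt{\bar Bb_j}}{t_j}\le\frac{3\Lambda^2\bar B}{t_j}\le\frac{3n_j}{\Lambda^2}.
\end{equation}
We assign the slots in three steps.

First, the $i$th gadget of block $j\ge1$ \emph{stays} if $i+h_j\le n_j$ and $p_g\le h_jt_j/n_j$.
It then goes away to the slots of gadget $i+h_j$.
The other gadgets of the block are \emph{evicted}.
There are none if $b_j=0$, and otherwise there are at most $h_j+b_jn_j/(h_jt_j)\le2h_j$.
In block $0$, evict the gadgets with $p_g>t_0$, of which there are at most $\bar B/t_0=n/\Lambda^3$.

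Second, send each evicted gadget $g$ of block $j$ to the first block $j'>j$ with $1+t_{j'}\ge s_g+p_g$.
Set $j'=q+1$ if there is no such block.
If $j'>j+1$, then
\begin{equation}\label{eq:jump}
p_g>t_{j'-1}-2t_j\ge t_{j'-1}/2.
\end{equation}
By~\eqref{eq:h} and~\eqref{eq:jump}, at most $7\Lambda^2\bar B/t_{j'-1}$ gadgets are sent to $j'$.
For $j'=q+1$ this is at most $7\Lambda^3\bar B$, and these gadgets go home.
For $j'\le q$ it is at most $7n_{j'}/\Lambda$.
Block $j'$ has at least $\frac34n_{j'}-2h_{j'}\ge n_{j'}/2$ staying gadgets with $p_g\le\eta_{j'}$.
For each arrival, fold one of these and give the arrival the slots that it held.

Third, at most $\sum_j2h_j\le n/2$ pairs of slots are still empty, and at least $n/2$ gadgets of block $0$ were not evicted.
These have $s_g+p_g\le1+2t_0\le1+t_1$.
Send one of them to each empty pair, and fold the rest.
This defines an equilibrium $a$.

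\emph{Its value.}
In original values, $2W(a)-V_0$ is the covered value minus the uncovered value.
A folded gadget contributes its gap to this difference, and a home gadget contributes at most $6$.
A gadget that is away on slots of value $s'$ contributes its gap plus $2(s'-s_g)$.

The gaps sum to $(4q+\Lambda^3)\bar B$.
Put $H=\sum_{j\ge1}h_jt_j$.
The terms $s'-s_g$ sum to at most $H$ over the first step and at most $4H$ over the third.
In the second step, \eqref{eq:jump} gives $s'-s_g\le2t_{j'}\le2\Lambda t_j+4\Lambda p_g$, and these terms sum to at most $4\Lambda H+6\Lambda\bar B$.
By~\eqref{eq:h} and the Cauchy--Schwarz inequality, $H\le2+2\Lambda^2\bar B\sqrt q$.
Hence
$$
2W(a)-V_0\le4q\bar B+O(\Lambda^3\sqrt q\,\bar B)=O(qB).
$$

\emph{Rescaling.}
Multiply all values by $(V-k-1)/V_0$, which lies in $[\frac1{60},\frac16]$.
A budget of $B$ now corresponds to at most $\bar B$ in the old units.
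Add $k+1$ resources of value $1$, together with $k$ compromised agents that may select any of them and one normal agent confined to one of them.
The resulting game has optimal value $V$ and an optimal equilibrium.
After any perturbation, the new agents have an equilibrium that covers at most two of the new resources.
Thus, whenever $|p|_1\le B$, some equilibrium has $W_p(a)\le(V-k)/2+O(qB)$.
The optimal value of $G_p$ is at least $V$, and~\eqref{eq:upper} follows.
\hfill\QED

\section{Conclusion}
Creating an optimal equilibrium can be much cheaper than removing the poor ones.
In the range of Theorem~\ref{thm:main}, a budget $B$ raises the worst-case guarantee on equilibrium value by $\Theta(B\,\ell(V/B))$, and games that already have an optimal equilibrium attain this limit.
We have not determined the constant in this rate.
Our perturbation also uses full knowledge of the game, and we make no claim about the cost of computing it.

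\begin{thebibliography}{9}
\bibitem{Marden2013} J.~R. Marden and A.~Wierman, ``Distributed welfare games,'' \emph{Operations Research}, vol.~61, no.~1, pp.~155--168, 2013.
\bibitem{Vetta2002} A.~Vetta, ``Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions,'' in \emph{Proc. 43rd IEEE Symp. Foundations of Computer Science}, pp.~416--425, 2002.
\bibitem{Grimsman2020} D.~Grimsman, J.~H. Seaton, J.~R. Marden, and P.~N. Brown, ``The cost of denied observation in multiagent submodular optimization,'' in \emph{Proc. 59th IEEE Conf. Decision and Control}, pp.~1666--1671, 2020.
\bibitem{Seaton2021} J.~Seaton and P.~N. Brown, ``The price of anarchy is fragile in single-selection coverage games,'' arXiv:2103.16405, 2021.
\bibitem{Seaton2022} J.~H. Seaton and P.~N. Brown, ``All stable equilibria have improved performance guarantees in submodular maximization with communication-denied agents,'' \emph{IEEE Control Systems Letters}, vol.~6, pp.~2491--2496, 2022.
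\bibitem{Seaton2023} J.~H. Seaton and P.~N. Brown, ``On the intrinsic fragility of the price of anarchy,'' \emph{IEEE Control Systems Letters}, vol.~7, pp.~3573--3578, 2023.
\bibitem{Hill2026} C.~Hill, B.~Collins, and P.~N. Brown, ``Randomization to balance performance under nominal and compromised communication,'' arXiv:2610.31957, 2026.
\bibitem{Eden2022} A.~Eden, U.~Feige, and M.~Feldman, ``Max-min greedy matching,'' \emph{Theory of Computing}, vol.~18, no.~6, pp.~1--33, 2022.
\bibitem{CohenAddad2016} V.~Cohen-Addad, A.~Eden, M.~Feldman, and A.~Fiat, ``The invisible hand of dynamic market pricing,'' in \emph{Proc. 17th ACM Conf. Economics and Computation}, pp.~383--400, 2016.
\end{thebibliography}

\appendix

\subsubsection*{Proof of Lemma~\ref{lem:delete}}
Delete the compromised agents from $a$, which lowers no remaining utility.
Let the normal agents make strictly improving moves until none is available.
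This process ends because each move increases $W_p$.
Each move goes to an uncovered resource, so no utility ever falls.
In $a$, the utility of each normal agent was already at least the value of each of its admissible resources outside $R(a)$.
Hence no such resource is ever selected.
\hfill\QED

\subsubsection*{Proof of Lemma~\ref{lem:rank}}
Take a maximal family of vertex-disjoint directed cycles.
Number the vertices along each cycle starting from $1$, and call the odd ones \emph{high} and the even ones \emph{low}.
The successor of a low vertex is high, and at most two high vertices are consecutive.
The remaining vertices induce an acyclic digraph.
Rank the high vertices at the top and the low vertices at the bottom.
Rank the remaining vertices in between, so that every arc among them points downward.

Suppose that $x$ feeds a vertex $z$ that is not high.
Then $x$ is low.
Its successor outranks $z$ and so belongs to $Z$.
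Thus $x$ is the tail of a cycle arc entering $Z$.
Equally many cycle arcs enter and leave $Z$, so there are at most $\ex(Z)$ such vertices $x$.
Hence at most $\nu+\ex(Z)$ vertices of $Z$ are not high.

From each high vertex of $Z$, walk along its cycle to the next low vertex.
Charge that low vertex if the walk stays in $Z$.
Otherwise charge the tail of the first arc that leaves $Z$.
No vertex is charged more than twice, so $|Z|\le3(\nu+\ex(Z))+2\,\ex(Z)$.
\hfill\QED

\subsubsection*{Proof of Lemma~\ref{lem:window}}
Rescale so that $u=1$, and put $b=\gamma m$ and $Q=L^{7L}$.
We use freely that $L$ is large and that $\sqrt\gamma\le L^{-25L}$.
Write $X_0=X(a^0)$.
For $x\in X_0$, let $\tau_x$ be the value of $f_{a^0}(x)$.
Call $[v_x,\tau_x]$ the \emph{span} of $x$, and say that $x$ \emph{crosses} the points of its span.
Since $a^0$ is an equilibrium, an arc $x\to y$ within $X_0$ implies $v_y\le\tau_x$.
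By~\eqref{eq:slack}, the parts of the spans inside $J$ have total length at most $\eps Lb$.

\emph{Step 1: Choosing a range of values.}
Call $(t,\delta)$ \emph{heavy} if at least $b/\delta$ members of $X_0$ have values in $(t-\delta,t]$.
Dividing $(1,2]$ into $\lfloor\gamma^{-1/2}\rfloor$ equal parts gives a heavy pair with $\delta\le2\sqrt\gamma$.
If more than $8Qb/\delta$ members have values in $(t-Q\delta,t+Q\delta]$, then one of the $4Q$ equal parts of this interval gives a heavy pair at scale $\delta/2$.
Pass to that pair and repeat.
Since $X_0$ is finite, we reach a heavy pair $(t_0,\delta_0)$ such that
\begin{equation}\label{eq:mass}
|\{x\in X_0:|v_x-t_0|<Q\delta_0\}|\le8Qb/\delta_0.
\end{equation}
The total drift is at most $4Q\sqrt\gamma$, so every point within $Q\delta_0$ of $t_0$ lies in $(0.9,2.1)$.

Put $\delta_i=L^{7i}\delta_0$.
For $0\le i<L$, define
$$
A_i=\{s:\delta_i/2\le|s-t_0|\le2L\delta_i\}.
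$$
A span of length at most $L^6\delta_i$ that meets $A_i$ stays at distance less than $\delta_{i+1}/2$ from $t_0$.
It therefore lies in $J$ and meets no later $A_{i'}$.
So we can fix an $i$ for which these spans have total length at most $\eps b$.
Call the corresponding members of $X_0$ \emph{short}, and call the other members whose spans meet $A_i$ \emph{long}.
Each long span has length at least $L^6\delta_i$ inside $J$, so there are at most $b/(L^5\delta_i)$ long members.

Now start again from the heavy pair $(t,\delta)=(t_0,\delta_i)$.
If more than $4Lb/\delta$ members of $X_0$ have values in $(t+\delta,t+L\delta]$, pass to a heavy pair at scale $\delta/2$ whose interval lies in this one, and repeat.
Let $(t,\delta)$ be the final pair.
Either no step was taken, or $t-2\delta\ge t_0+\delta_i/2$ and $t+L\delta\le t_0+2L\delta_i$.
In both cases,
$$
[t-2\delta,t-\delta]\cup[t+\delta,t+L\delta]\subseteq A_i.
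$$
Put $M=b/\delta$ and $\kappa=M/L^5$.
We have $b\ge1/300$ and $\delta\le\delta_i\le Q\delta_0\le2Q\sqrt\gamma$.
It follows that $M\ge1$, that $Lb\le\kappa\le\eps M$, and that there are at most $\kappa$ long members.

By averaging, choose $t_-\in(t-2\delta,t-\delta)$ and $t_1\in(t+\delta,t+2\delta)$ so that neither is a resource value and each is crossed by at most $\eps b/\delta+\kappa\le2\eps M$ members of $X_0$.
Choose $t_2\in(t+(L-1)\delta,t+L\delta)$, and divide $(t_1,t_2)$ into $L^2$ equal intervals $I_1,I_2,\dots$, numbered from the top.
Each has length at most $\delta/L$.
Let $s_j$ be the upper endpoint of $I_j$; for a generic $t_2$, no $s_j$ is a resource value.
The set $T=\{x\in X_0:t_1<v_x<t_2\}$ has at most $4LM$ members.

\emph{Step 2: Perturbing $T$.}
Process $j=1,2,\dots$ in order, \emph{lifting} some resources at each stage.
Among the members of $T$ not yet lifted, let $T_j$ consist of those with values in $I_j$, and let $Y_j$ consist of those with values below $I_j$.
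For $S\subseteq T_j$, let $Y_j(S)$ be the set of members of $Y_j$ whose out-neighbors in $T_j$ form a nonempty subset of $S$.
Choose $S_j$ to maximize $|Y_j(S)|-L^4|S|$, and put $F_j=T_j\setminus S_j$.
Comparison with $S=\emptyset$ gives
\begin{equation}\label{eq:hubs}
\sum_j|S_j|\le L^2|T|/L^4\le4M/L.
\end{equation}

Lift to the value $s_j$ every member of $Y_j$ with an arc into $F_j$.
Consider a set $Y$ of these members, and let $\Gamma$ be its set of out-neighbors in $F_j$.
Then $Y$ is disjoint from $Y_j(S_j)$, and both are contained in $Y_j(S_j\cup\Gamma)$.
The choice of $S_j$ gives $|Y|\le L^4|\Gamma|$.
By Hall's theorem, we can assign each member lifted at this stage a \emph{target} among its out-neighbors in $F_j$, using each target at most $L^4$ times.

Raise the members of $S_j$ to $s_j$.
Raise the members of $F_j$ to distinct values just below $s_j$, in the order given by Lemma~\ref{lem:rank} for the digraph induced on $F_j$.
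After the last stage, consider each short $x$ with $v_x<t_1$ that has an arc into some $F_j$, and lift it to the largest such $s_j$.
Each of these resources crosses $t_1$.

\emph{Step 3: Moving a group up to $t_1$.}
Let $U_0=\{x\in X_0:t_-<v_x\le\tau_x<t_1\}$.
Since $(t,\delta)$ is heavy, $|U_0|\ge M-2\eps M$.
By~\eqref{eq:mass}, $|U_0|\le8Q^2M$.
For $F\subseteq U_0$, let $\inn(F)$ count the members $x$ of $X_0\setminus F$ that have $v_x<t_1$ and an arc into $F$.
A member counted by $\inn(U_0)$ crosses $t_-$ or $t_1$, so $\inn(U_0)\le4\eps M$.

Put $\lambda=Lb/(\eps M)=L\delta/\eps$.
Let $U$ minimize $\inn(F)+\lambda|F|$ over all $F\subseteq U_0$ with $|F|\ge M/2$.
Since $\lambda|U_0|\le16LQ^3\sqrt\gamma\,M/\eps\le\eps M$, we have $\inn(U)\le5\eps M$.

If $|U|\le2M$, let $P=U$.
Otherwise let $P$ be any $\lceil M\rceil$ members of $U$.
In both cases $M/2\le|P|\le2M$.
Raise the members of $P$ to distinct values just below $t_1$ and above every original value below $t_1$, in the order given by Lemma~\ref{lem:rank}.
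Step~2 changed no member of $U_0$, so all members of $U$ remain below $t_1$.

This completes the definition of $p^u$.
Raising $P$ costs at most $2M\cdot4\delta=8b$.
Step~2 changes at most $4LM+2\eps M$ values.
A short resource rises by at most $\delta/L$ plus the length of its span, and a long resource rises by at most $L\delta$.
Step~2 therefore costs at most $5b+\eps b+\kappa L\delta\le7b$.
All changed values lie in $(0.9,2.1)$ before and after the change.
This proves the first assertion.

\emph{Step 4: Most of $T$ and $P$ remains uncovered.}
Let $p$ be as in the second assertion.
Suppose for contradiction that an equilibrium $a$ of $G_p$ has $\int_J\sigma_a<\eps Lb$.
The following hold for $a$ with values $w$, and likewise for $a^0$ with values $v$.
\begin{enumerate}
\item[(i)] At most $Lb$ surplus resources have value above $3/4$.
\item[(ii)] At most $Lb$ agents own no member of $X(a)$ and have an uncovered admissible resource of value above $3/4$.
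\end{enumerate}
For (i), integrate~\eqref{eq:slack} over $(1/2,3/4)$.
For (ii), each such agent is the sole occupant of a resource of value above $3/4$.
That resource is outside the image of $f_a$, so (i) applies.

Write $Z=R(a)$.
By (i) for $a$ and (ii) for $a^0$, all but at most $2\kappa$ resources $y\in Z\cap(T\cup U)$ satisfy
\begin{equation}\label{eq:fed}
y=f_a(x)\quad\text{for some }x\in X_0\setminus Z.
\end{equation}
In that case $x\to y$ is an arc, and $w_y$ is at least the perturbed value of $x$ and of every uncovered out-neighbor of $x$.

Suppose that $y\in F_j$ satisfies~\eqref{eq:fed}.
Then $w_x\le w_y<s_j$, so Step~2 shows that $x\in F_j$ or that $x$ is long.
If $x\in F_j$, then $x$ feeds $y$ within $F_j$.
Over all $j$, then, at most $3\kappa$ members of the sets $Z\cap F_j$ lack a feeder of their own.
By (ii), the numbers $\ex(Z\cap F_j)$, each computed within $F_j$, sum to at most $\kappa$.
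Lemma~\ref{lem:rank} gives $\sum_j|Z\cap F_j|\le14\kappa$.

If a lifted member of $T$ is covered, then its target is covered or its owner is counted in (ii).
Together with~\eqref{eq:hubs}, this gives
$$
|Z\cap T|\le14\kappa+14L^4\kappa+\kappa+4M/L\le\eps M.
$$

Next suppose that $y\in U$ satisfies~\eqref{eq:fed}.
Then $v_x\le w_y<t_1$, so $x\in U$ or $x$ is counted by $\inn(U)$.
Thus all but at most $7\eps M$ members of $Z\cap U$ belong to $f_a(U\setminus Z)$.
If $|U|\le2M$, then $P=U$, and Lemma~\ref{lem:rank} with (ii) gives $|Z\cap P|\le26\eps M$.
If $|U|>2M$, then $|U\setminus Z|\ge(|U|-7\eps M)/2\ge M/2$.
The choice of $U$ and (ii) now give
$$
\lambda|Z\cap U|\le\inn(U\setminus Z)-\inn(U)\le Lb,
$$
so $|Z\cap P|\le\eps M$.
In both cases,
\begin{equation}\label{eq:few}
|Z\cap(P\cup T)|\le27\eps M.
\end{equation}

\emph{Step 5: The displaced owners create slack.}
Fix $s\in(t_1,t_2)$, and let $T(s)=\{x\in T:v_x\le s\}$.
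By~\eqref{eq:few}, at least $M/2+|T(s)|-27\eps M$ members $x$ of $P\cup T(s)$ are uncovered.
Their images $y=f_a(x)$ are distinct, and each lies in $P$ or has $w_y>t_1$.
The images with $w_y\le s$ are of four kinds.
\begin{itemize}
\item At most $27\eps M$ belong to $P\cup T$, by~\eqref{eq:few}.
\item Any other image in $X_0$ was lifted from below $t_1$. There are at most $2\eps M$ of these.
\item At most $2\kappa\le2\eps M$ are surplus for $a$ or for $a^0$.
\item Every remaining image lies in $R^*\setminus X_0$. It is unperturbed and equals $f_{a^0}(x')$ for some $x'\in X_0$. This $x'$ belongs to $T(s)$ or crosses $t_1$, so there are at most $|T(s)|+2\eps M$ such images.
\end{itemize}
Hence at least $M/2-60\eps M\ge M/4$ of the resources $x$ have $w_{f_a(x)}>s$.
Those with $w_x\le s$ are counted in~\eqref{eq:slack}.
The others have $v_x\le s<w_x$, and their number integrates over $s$ to at most $|p^u|_1\le15b$.
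Since $t_2-t_1\ge(L-3)\delta$,
$$
\int_J\sigma_a\ge(L-3)b/4-15b>\eps Lb.
$$
This contradiction proves the second assertion.
\hfill\QED

\subsubsection*{Proof of Proposition~\ref{prop:mult}}
Put $\mu=1+\theta/3$, and divide $R^*$ into classes $F_i$ with values in $(\mu^{i-1},\mu^i]$.
Raise the members of $F_i$ to distinct values in $[\mu^i,(1+\theta/12)\mu^i]$, in the order given by Lemma~\ref{lem:rank}.
Then $p\le\theta v$.

Let $a$ be an equilibrium of $G_p$.
Call a covered resource \emph{wasted} unless it equals $f_a(x)$ for some $x$ in the same class.
A wasted resource $y$ is surplus, or it equals $f_a(x)$ with $w_y-w_x\ge\theta w_y/6$.
If $\omega$ is the total perturbed value of the wasted resources, then~\eqref{eq:slack} gives $\int\sigma_a\ge\theta\omega/6$.

Let $Z_i=F_i\cap R(a)$, and let $\nu_i$ count its wasted members.
Let $\xi_i$ count the owners of members of $F_i$ that are sole occupants of wasted resources of value at least $\mu^i$.
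These include the owners of the vertices counted by $\ex(Z_i)$, and the owners of those $x\in F_i\setminus Z_i$ with $f_a(x)\notin Z_i$.
Lemma~\ref{lem:rank} therefore gives $|F_i|\le6\nu_i+10\xi_i$.
Multiplying by $2\mu^i$ and summing gives $V+|p|_1\le32\omega$.
The first claim now follows from~\eqref{eq:excess}.

For the second claim, take resources $z,x,r_0$ with values $1$, $1/(1+\theta)$, and $0$, and two agents with admissible sets $\{x,z\}$ and $\{z,r_0\}$.
The profile $(z,r_0)$ is an equilibrium for every $p\le\theta v$.
It attains a fraction at most $(1+\theta)^2/(1+(1+\theta)^2)\le\frac12+\frac\theta2$ of the optimal value.
\hfill\QED

\end{document}
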